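\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
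\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\title[The price of stable inference for diffusion processes]{The price of stable inference for diffusion processes: Optimal error constants under weak perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the estimation of drift and diffusion parameters of an ergodic diffusion process from one trajectory of length $T$ that carries an unknown perturbation of size $\varepsilon$, as happens when an effective model is fitted to multiscale data. A stable procedure has an error of order $T^{-1/2}+\varepsilon$. We determine the optimal constants in this bound, among all procedures and for almost every parameter. This decides when stability is compatible with efficiency: the two can be combined exactly when an average over the invariant measure is already efficient. Otherwise, every efficient procedure loses the rate $T^{-1/2}$ under perturbations of size $T^{-1/2}$, and the least excess variance times the squared stability constant tends to an explicit positive limit. The results hold in any dimension, without reversibility, and for multiplicative noise. For the Ornstein--Uhlenbeck process, the estimator based on exponentially filtered data turns out to be exactly optimal, and we find the optimal filter width.
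\end{abstract}

\maketitle

\section{Introduction}

A stochastic differential equation (SDE) model
\begin{equation}\label{eq:sde}
dX=f(X;\theta)\,dt+g(X;\theta)\,dW\;,\qquad X_t\in\R^d\;,\quad\theta\in\R^n\;,
\end{equation}
is often fitted to data that it describes only approximately. A typical source of such data is the slow component of a multiscale system, whose law is close to that of $X$ although its paths look quite different on short time scales. The maximum likelihood estimator (MLE) and the quadratic variation then have a bias that persists as the scales separate \cite{PS}. Krumscheid \cite{K} interpreted this as a lack of stability in the sense of numerical analysis. He constructed a moment-based procedure that is stable under weak perturbations, and bounded its error by a constant times the sum of the perturbation size and the sampling errors. He also asked for its asymptotic distribution, and whether the error constant can be minimised over the test function and the other free choices \cite[Sect.~6]{K}.

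Further stable procedures have since been obtained from filtered data \cite{AGPSZ,GZ}, eigenfunctions \cite{APZ}, and minimum distance estimation \cite{BKP}, and subsampling rates can be chosen from the data \cite{LSTW}. These works analyse particular estimators. The same is true of the negative results, such as the discontinuity of the MLE in the uniform topology \cite{DFM}. They leave open how accurate a stable procedure can be, and whether the efficiency of the MLE really has to be given up.

The present study answers both questions. Suppose that a linear combination $c\cdot\theta$ is estimated from a trajectory of length $T$ which can be coupled with $X$ up to a root mean square distance $\varepsilon$. We say that a procedure has error constants $(s,\Gamma)$ if, to first order, its error is a centred Gaussian with standard deviation $s/\sqrt T$ plus a term bounded by $\Gamma\varepsilon$. Our first result (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:region}) identifies the closure of the set of possible pairs $(s,\Gamma)$, and the exact minimax error when $\varepsilon$ is of order $T^{-1/2}$. The lower bound applies to every measurable procedure, outside a Lebesgue null set of parameters. It is attained by matching moments at finitely many time lags.

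Our second result (Theorem~\ref{thm:price}) computes the price of stability. Let $\sigma_0^2$ be the efficient variance for unperturbed data, and let $s(\Gamma)$ be the least standard deviation that is compatible with the stability constant $\Gamma$. Then
\begin{equation}\label{eq:intro}
\lim_{\Gamma\to\infty}\Gamma^2\bigl(s(\Gamma)^2-\sigma_0^2\bigr)=\kappa^2\;,
\end{equation}
where $\kappa$ is given by an explicit least squares problem involving $f$, $g$, and the invariant measure. It vanishes if and only if the efficient variance is attained by a time average $T^{-1}\int_0^T\varphi(X_t)\,dt$. Thus, \emph{whenever efficiency requires the order in time of the observations, no procedure is both efficient and stable}. This already happens for the drift of a scalar Langevin equation with unknown diffusion coefficient. For small $r=\varepsilon\sqrt T$, the perturbation increases the normalised minimax error by an amount of order $r$, $r^{2/3}$, or $r^{1/2}$, and we give the constant in each case.

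Our approach owes several ideas to robust statistics. The error criterion is that of Huber \cite{Huber}, and neighbourhoods shrinking at the rate $T^{-1/2}$ are standard for gross errors \cite{Rieder}; see \cite{Kunsch} for infinitesimal robustness of autoregressions. The duality between bias--variance tradeoffs and hardest two-point problems is known from \cite{Donoho,AK}, and Wasserstein contamination of independent data is studied in \cite{CD}. The closest work is that of Jaffe, Yang, Garc\'ia Trillos, and Sen \cite{JYGS}, which builds on \cite{GJS}. For independent observations in $\R^d$, they describe the tradeoff between the variance and the mean squared gradient of sufficiently regular estimators by means of a transport--source equation. They also find models in which efficiency is incompatible with a small gradient. The decomposition \eqref{eq:dual} below is a stationary path space version of their equation. In our setting the data are dependent and infinite dimensional, the laws for different parameters may be mutually singular, and the estimators are not assumed to have any regularity. The relation \eqref{eq:intro} is caused by the roughness of diffusion paths.

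The paper is organised as follows. Section~\ref{sec:frame} makes the stability concept quantitative. Section~\ref{sec:moments} constructs the estimators, and Section~\ref{sec:error} contains the two main results. We apply them to coarse-grained models in Section~\ref{sec:appl} and close with open questions in Section~\ref{sec:concl}.

\section{Quantitative Stability Framework for Diffusion Processes}\label{sec:frame}

Let $\Theta\subset\R^n$ be open and bounded, fix $c\in\R^n\setminus\{0\}$, and put $G=gg^T$. We write $\partial_h$ for the derivative in $\theta$ in the direction $h$, and $\nabla$ for derivatives in $x$, with $(\nabla f)_{ij}=\partial f_i/\partial x_j$. The generator of \eqref{eq:sde} is $\cL=f\cdot\nabla+\frac12G:\nabla\nabla$, where $A:B=\tr(A^TB)$. The space $C_P^\infty$ consists of the smooth functions whose derivatives of every order grow at most polynomially.

\begin{assumption}\label{ass}
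The following conditions hold on a neighbourhood of $\overline\Theta$, with bounds that are uniform in $\theta$.
\begin{enumerate}
\item[(i)] The functions $f$ and $g$ are smooth in $(x,\theta)$, and their derivatives of every order grow at most polynomially in $x$.
\item[(ii)] The matrix $g$ is square, and $g$, $g^{-1}$, $\nabla g$ are bounded. Moreover, $y\cdot\nabla f(x)y\le C\abs y^2$ and $x\cdot f(x)\le C-\abs x^2/C$ for all $x,y\in\R^d$.
\item[(iii)] The map $\theta\mapsto(f,G)$ is injective, $(\partial_hf,\partial_hG)\not\equiv0$ for $h\ne0$, and the dimension of $\mathcal K_\theta:=\{h\colon\partial_hG\equiv0\}$ is constant.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force throughout. We use the following standard consequences. The SDE has a unique invariant measure $\mu=\mu_\theta$, which has a positive density and all moments. For $\varphi\in C_P^\infty$, the function $P_t\varphi(x)=\E(\varphi(X_t)\mid X_0=x)$ is a smooth solution of the backward Kolmogorov equation, and
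\begin{equation}\label{eq:erg}
\Bigl\lvert\nabla^k\Bigl(P_t\varphi-\int\varphi\,d\mu\Bigr)(x)\Bigr\rvert\le Ce^{-\rho t}(1+\abs x)^q\;,\qquad t\ge0\;.
\end{equation}
The constants $C,q,\rho>0$ are uniform in $\theta$. They depend only on $k$ and on polynomial bounds for finitely many derivatives of $\varphi$. For $k=0$ no derivatives are needed, and the stationary process is exponentially strongly mixing, uniformly in $\theta$. Indeed, the case $k=0$ is Harris' theorem \cite{HM} with the Lyapunov functions $1+\abs x^q$. The other cases follow from local Schauder estimates \cite[Ch.~IV]{LSU} on cylinders whose radius is a negative power of $1+\abs x$.

We realise $X$ as the coordinate process on $C(\R,\R^d)$, with stationary law $\PP_\theta$, filtration $\cF_t=\sigma(X_s\colon s\le t)$, and shifts $(S_tx)_s=x_{t+s}$. The index $\theta$ is omitted when it is fixed, and $\norm\cdot$ is the norm of $L^2(\PP_\theta)$. Unless stated otherwise, functions of $x$ are evaluated at $X_0$ in expectations and at $X_t$ in stochastic differentials.

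An \emph{estimation procedure} $\Lambda$ is a sequence of Borel maps $\Lambda_T\colon C([0,T],\R^d)\to\R$, $T\in\N$. Adapting \cite[Def.~2.5]{K}, we call it \emph{convergent} if $\lim_{\varepsilon\to0}\lim_{T\to\infty}\Lambda_T(X^\varepsilon)=c\cdot\theta$ in probability whenever the processes $X^\varepsilon$ are stationary and ergodic and their finite dimensional distributions converge to those of $\PP_\theta$. To compare convergent procedures we have to measure the perturbation. Put $\abs y_T^2:=T^{-1}\int_0^T\abs{y_t}^2\,dt$.

\begin{definition}[Perturbations of size $\varepsilon$]
The class $\mathcal Y_\theta(T,\varepsilon)$ consists of the continuous processes $Y$ on $[0,T]$ which can be coupled with $X\sim\PP_\theta$ so that $\abs{Y-X}_T\le\varepsilon$ almost surely.
\end{definition}

This is a condition on the law of $Y$, namely that it lies in an $\infty$-Wasserstein ball. We do not require $Y$ to be stationary, Markovian, or a semimartingale. The perturbation and the sampling error are comparable when $\varepsilon=r/\sqrt T$.

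\begin{definition}[Error constants]\label{def:const}
A procedure $\Lambda$ has \emph{error constants} $(s,\Gamma)\in[0,\infty)^2$ at $\theta$ if $\sqrt T(\Lambda_T(X)-c\cdot\theta)\to\mathcal N(0,s^2)$ in law under $\PP_\theta$ and, for every $r>0$,
\[
\sup\bigl\{\sqrt T\abs{\Lambda_T(y)-\Lambda_T(X)}\colon\abs{y-X}_T\le r/\sqrt T\bigr\}\le\Gamma r+o_{\PP}(1)\;.
\]
\end{definition}

A general procedure need not have error constants. The next concept applies to all procedures. Let $\Phi$ be the standard normal distribution function.

\begin{definition}[Error bounds]\label{def:bounds}
Let $z\in\R$ and $r\ge0$. A real number $l$ is an \emph{upper} (sign $+$) or \emph{lower} (sign $-$) \emph{$(z,r)$-bound} for $\Lambda$ at $\theta$ if
\[
\limsup_{T\to\infty}\ \sup_{Y\in\mathcal Y_\theta(T,r/\sqrt T)}\PP\Bigl(\pm\sqrt T\bigl(\Lambda_T(Y)-c\cdot\theta\bigr)>l\Bigr)\le\Phi(-z)\;.
\]
The infimum of the numbers that are both is denoted by $e_\theta(\Lambda;z,r)$.
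\end{definition}

Error constants $(s,\Gamma)$ clearly give $e_\theta(\Lambda;z,r)\le zs+r\Gamma$ for $z,r>0$.

\subsection{Efficiency for unperturbed data}

From an unperturbed path, the quadratic variation determines $G$ exactly. In the remaining directions $h\in\mathcal K_\theta$ the Fisher information per unit time is $\int\partial_hf\cdot G^{-1}\partial_hf\,d\mu$; see \cite{Kut}. It is positive definite, so that there is a unique $h_*\in\mathcal K_\theta$ for which the vector field $w:=G^{-1}\partial_{h_*}f$ satisfies
\begin{equation}\label{eq:w}
\int\partial_hf\cdot w\,d\mu=c\cdot h\quad\text{for all }h\in\mathcal K_\theta\;.
\end{equation}
The classical Cram\'er--Rao bound for $c\cdot\theta$ is
\[
\sigma_0^2:=\int w\cdot Gw\,d\mu=c\cdot h_*\;.
\]
Both $w$ and $\sigma_0$ depend continuously on $\theta$. We call $\Lambda$ \emph{efficient} at $\theta$ if $\sqrt T(\Lambda_T(X)-c\cdot\theta)\to\mathcal N(0,\sigma_0^2)$ in law. If $c\perp\mathcal K_\theta$, as for a parameter that is determined by $G$, then $w=0$ and $\sigma_0=0$.

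\section{Inference from Moments at Finitely Many Time Lags}\label{sec:moments}

\subsection{Admissible functions}

Let $\cC$ be the vector space of functions $F=\varphi(X_{t_1},\dots,X_{t_k})$ with $k\in\N$, $t_1<\dots<t_k$, and $\varphi\in C_P^\infty$. Let $\cC_b$ be the subspace in which $\varphi$ and all its derivatives are bounded. With $\partial_i\varphi$ denoting the gradient in the $i$th argument, evaluated at $(X_{t_1},\dots,X_{t_k})$, we define
\begin{gather*}
m_\theta(F):=\nabla_\theta\E_\theta F\;,\qquad\sigma_\theta(F)^2:=\int_\R\cov_\theta(F,F\circ S_t)\,dt\;,\\
\gamma_\theta(F):=\norm{DF}\;,\qquad DF:=\sum_{i=1}^k\partial_i\varphi\circ S_{-t_i}\;.
\end{gather*}
These quantities describe how the time average of $F$ responds to the parameter, to the noise, and to a perturbation of the path. Both $\sigma$ and $\gamma$ are seminorms.

\begin{definition}
A function $F\in\cC$ is \emph{admissible} at $\theta$ if $m_\theta(F)=c$. The set $\cA_\theta$ is the closure of
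\[
\bigl\{(s,\Gamma)\colon s\ge\sigma_\theta(F),\ \Gamma\ge\gamma_\theta(F)\text{ for some admissible }F\bigr\}\;,
\]
and for $z,r>0$ we put
\begin{equation}\label{eq:ell}
\ell_\theta(z,r):=\inf\bigl\{z\sigma_\theta(F)+r\gamma_\theta(F)\colon F\text{ admissible}\bigr\}\;.
\end{equation}
\end{definition}

The set $\cA_\theta$ is convex, and $\ell_\theta$ is concave and positively homogeneous. To analyse them, we represent $m$, $\sigma$, and $\gamma$ through one stationary It\^o process.

Fix $F\in\cC$, and let $t_0=-\infty$, $t_{k+1}=\infty$. For $t_j\le t<t_{j+1}$, let $\varphi_t(x_1,\dots,x_j;x)$ be the expectation of $\varphi(x_1,\dots,x_j,X_{t_{j+1}},\dots,X_{t_k})$ given $X_t=x$. It belongs to $C_P^\infty$, by \eqref{eq:erg} and backward induction. Let
\[
\pi_t:=\nabla_x\varphi_t\;,\qquad\Pi_t:=\nabla_x\nabla_x\varphi_t\;,\qquad\Pi_t^i:=\nabla_{x_i}(\nabla_x\varphi_t)\quad(i\le j)\;,
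\]
all evaluated at $(X_{t_1},\dots,X_{t_j};X_t)$. These vanish for $t\ge t_k$, and $\pi_t$, $\Pi_t$ decay exponentially in every $L^q$ as $t\to-\infty$. The random variables
\[
p:=\int_\R\pi_t\circ S_{-t}\,dt\;,\qquad Q:=\int_\R\Pi_t\circ S_{-t}\,dt\;,\qquad R(s):=\sum_{i=1}^k\Pi^i_{t_i+s}\circ S_{-t_i-s}\quad(s>0)\;,
\]
and $D^-:=\E(DF\mid\cF_0)$ are $\cF_0$-measurable and linear in $F$. The matrix $Q$ is symmetric. We write $p_t$, $Q_t$, $D_t^-$ for the compositions with $S_t$.

\begin{lemma}\label{lem:rep}
Let $F\in\cC$. Then $\E_\theta F$ is continuously differentiable in $\theta$, and $\sigma_\theta(F)$, $\gamma_\theta(F)$ are continuous. Furthermore,
\begin{gather}
h\cdot m(F)=\E\bigl(\partial_hf\cdot p+\tfrac12\partial_hG:Q\bigr)\;,\label{eq:m}\\
\sigma(F)=\norm{g^Tp}\;,\qquad\gamma(F)^2=\norm{D^-}^2+\int_0^\infty\norm{g^TR(s)}^2\,ds\;,\label{eq:sg}\\
dp_t=Q_tg\,dW-\bigl(D_t^-+(\nabla f)^Tp_t+\tfrac12\nabla G:Q_t\bigr)\,dt\;,\label{eq:dp}
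\end{gather}
where $\nabla G:Q$ has the components $\partial_{x_l}G:Q$. With $C$ independent of $F$ and $\theta$,
\begin{equation}\label{eq:mbound}
\abs{m(F)}\le C\bigl(\sigma(F)+\gamma(F)\bigr)\;.
\end{equation}
Finally, suppose that $t_k\le0$. Let $v$ be a bounded progressively measurable process, and let $V$ solve $dV=(V\cdot\nabla)g\,dW+v\,dt$, with $v$ and $V$ both vanishing before some fixed time. Then
\begin{equation}\label{eq:ibp}
\E\sum_{i=1}^k\partial_i\varphi\cdot V_{t_i}=\E\Bigl(F\int_{-\infty}^0g^{-1}(v-\nabla f\,V)\cdot dW\Bigr)\;.
\end{equation}
\end{lemma}

\begin{proof}
The process $\varphi_t(X_{t_1},\dots,X_{t_j};X_t)$ is continuous and runs from $\E_\theta F$ at $t=-\infty$ to $F$ at $t=t_k$. It\^o's formula under $\PP_\theta$ and under $\PP_{\theta'}$ gives
\begin{equation}\label{eq:mart}
F-\E_\theta F=\int_\R g^T\pi_t\cdot dW_t\;,\qquad\E_{\theta'}F-\E_\theta F=\int_\R\E_{\theta'}\bigl((\cL_{\theta'}-\cL_\theta)\varphi_t\bigr)\,dt\;.
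\end{equation}
The second identity shows first that expectations of elements of $\cC$ are continuous in $\theta$. Dividing it by $\abs{\theta'-\theta}$ and using dominated convergence and stationarity, we then obtain \eqref{eq:m}. The same identity for a fixed starting point shows that $\varphi_t$ is continuous in $\theta$. So are its derivatives, because those of all orders are locally bounded uniformly in $\theta$. The continuity statements now follow by dominated convergence.

By the first identity in \eqref{eq:mart}, $\cov(F,F\circ S_s)=\int\E\bigl(\pi_t\cdot G(X_t)(\pi_{t-s}\circ S_s)\bigr)\,dt$. Since $p_t=\int\pi_{t-s}\circ S_s\,ds$, integration over $s$ yields $\sigma(F)^2=\E(p\cdot Gp)$. Next,
\[
\partial_i\varphi-\E(\partial_i\varphi\mid\cF_{t_i})=\int_{t_i}^\infty(\Pi_t^i)^Tg\,dW_t\;,\quad\text{so that}\quad DF-D^-=\int_0^\infty(R(s)\circ S_s)^Tg\,dW_s\;.
\]
It\^o's isometry completes the proof of \eqref{eq:sg}.

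Differentiating the backward equation in $x$, we find that between the times $t_i$
\[
d\pi_t=\Pi_tg\,dW-\bigl((\nabla f)^T\pi_t+\tfrac12\nabla G:\Pi_t\bigr)\,dt\;.
\]
Since $\varphi_{t_i-}(x_1,\dots,x_{i-1};x)=\varphi_{t_i}(x_1,\dots,x_{i-1},x;x)$, the process $\pi$ jumps by $-\E(\partial_i\varphi\mid\cF_{t_i})$ at $t_i$. Shift these relations by $s$ and integrate over $s$, using the stochastic Fubini theorem. The jumps add up to the drift $-D_t^-$, which gives \eqref{eq:dp}.

As $\E\abs{p_t}^2$ is constant, \eqref{eq:dp} and Assumption~\ref{ass}(ii) imply
\[
\norm{Qg}^2=2\E\bigl(p\cdot(D^-+(\nabla f)^Tp+\tfrac12\nabla G:Q)\bigr)\le C\norm p\bigl(\gamma(F)+\norm p+\norm Q\bigr)\;.
\]
Hence $\norm Q\le C(\sigma(F)+\gamma(F))$, and \eqref{eq:mbound} follows from \eqref{eq:m}.

Finally, $\pi_t\cdot V_t$ has the drift $\pi_t\cdot(v-\nabla f\,V)$, because the It\^o correction $(\Pi_tg):(V\cdot\nabla)g$ cancels the term containing $\nabla G$. This process vanishes for very negative $t$ and for $t\ge t_k$. Taking expectations and accounting for the jumps, we see that the left-hand side of \eqref{eq:ibp} equals $\int\E\bigl(\pi_t\cdot(v-\nabla f\,V)\bigr)\,dt$. By \eqref{eq:mart}, so does the right-hand side.
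\end{proof}

Identity \eqref{eq:ibp} is Bismut's integration by parts formula \cite{Bismut}.

\subsection{Moments with short lags}

We next construct elements of $\cC$ with prescribed behaviour on a short time scale $\lambda$. They are martingale estimating functions in the sense of \cite{BS}. For each $x$, define two operators on $d\times d$ matrices by
\[
\fa M:=GMG\;,\qquad\fb M:=GM+MG\;.
\]
They commute and are symmetric and positive definite, with spectra in a compact subset of $(0,\infty)$ that does not depend on $x$. For kernels $K(x,s)$, $s\ge0$, we write $K'=\partial_sK$ and $\langle K,H\rangle:=\int\!\int_0^\infty K:H\,ds\,d\mu$.

\begin{lemma}\label{lem:short}
Let $u\in C_P^\infty$ be a vector field and let $K_0,\dots,K_J\in C_P^\infty$ be matrix fields such that $\bar Q:=K_0+\nabla u$ is symmetric. Put $K_j=0$ for $j>J$, and let $K(x,\cdot)$ be the piecewise linear function with $K(x,j)=K_j(x)$. Then there are $F_\lambda\in\cC$ such that, as $\lambda\to0$,
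\begin{gather*}
h\cdot m(F_\lambda)=\int\bigl(\partial_hf\cdot u+\tfrac12\partial_hG:\bar Q\bigr)\,d\mu+O(\lambda)\;,\\
\lambda^{-1}\norm{g^T(p-u)}^2\to\langle K,\fa K\rangle\;,\qquad\lambda\gamma(F_\lambda)^2\to\langle K',\fb K'\rangle\;.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Delta_j:=X_{(j+1)\lambda}-X_{j\lambda}$ and, with coefficients evaluated at $X_0$,
\[
\Psi:=u\cdot\Delta_0+\tfrac12\Delta_0\cdot\bar Q\Delta_0+\sum_{j=1}^J\Delta_0\cdot K_j\Delta_{-j}\;,\qquad F_\lambda:=\lambda^{-1}\bigl(\Psi-\E(\Psi\mid\cF_0)\bigr)\;.
\]
Error terms below are understood in every $L^q$. By \eqref{eq:erg}, $P_t\psi-\psi=\int_0^tP_s\cL\psi\,ds$ and its derivatives are $O(t)$, with polynomial weights. Hence $\E(\Psi\mid\cF_0)$ and its derivatives are $O(\lambda)$. Moreover, $\pi_t$ and $\Pi_t$ vanish outside $[0,\lambda)$, while on this interval
\[
\lambda\pi_t=u+\bar Q(X_t-X_0)+\sum_{j=1}^JK_j\Delta_{-j}+O(\lambda)\;,\qquad\lambda\Pi_t=\bar Q+O(\lambda)\;.
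\]
In a term that contains an increment, the argument of any coefficient can be replaced by $X_*:=X_{-(J+1)\lambda}$ at the cost $O(\lambda)$. Such a term therefore has expectation $O(\lambda)$. Also $\E(a(X_t)b(X_0))=\int ab\,d\mu+O(t)$ for $a,b\in C_P^\infty$. The first claim thus follows from \eqref{eq:m}.

Using $u(X_{-t})=u(X_0)-\nabla u\,(X_0-X_{-t})+O(\lambda)$, we obtain
\begin{align*}
p-u(X_0)&=\frac1\lambda\int_0^\lambda\Bigl(K_0(X_0-X_{-t})+\sum_{j=1}^JK_j\bigl(X_{-t-(j-1)\lambda}-X_{-t-j\lambda}\bigr)\Bigr)\,dt+O(\lambda)\\
&=\int_{-(J+1)\lambda}^0K(X_*,-t/\lambda)\,g(X_*)\,dW_t+O(\lambda)\;,
\end{align*}
where the matrices $K_j$ in the first line are evaluated at $X_*$. It\^o's isometry gives the second claim. Differentiating $\Psi$ and shifting each term yields
\[
\lambda DF_\lambda=\sum_{j=0}^J\Bigl((K_j-K_{j+1})\Delta_{-j-1}-(K_j-K_{j+1})^T\Delta_j\Bigr)+O(\lambda)\;.
\]
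Here the terms of $\Psi$ with $u$ and $\bar Q$ together contribute $K_0\Delta_{-1}-K_0^T\Delta_0$. Given $X_*$, and up to $O(\lambda)$, the increments in this sum are independent Gaussians with mean zero and covariance $\lambda G(X_*)$. This proves the third claim.
\end{proof}

\begin{remark}\label{rem:onto}
The map $m\colon\cC\to\R^n$ is onto. Indeed, if $h$ is orthogonal to its range, then the choice $u=\partial_hf$, $\bar Q=\partial_hG$ shows that $h=0$. For fixed times $t_i$, mixing gives $\sigma(F)\le C(\E F^4)^{1/4}$. Smooth truncation therefore shows that $\cC_b$ is dense in $\cC$ for the seminorm $\sigma+\gamma$. By \eqref{eq:mbound}, $m$ is onto on $\cC_b$ as well. Correcting the truncations with $n$ fixed elements of $\cC_b$, we see that admissible functions can be approximated by admissible functions in $\cC_b$.
\end{remark}

\subsection{The estimation procedure}

Let $\mathbf F$ be a finite vector of elements of $\cC_b$ whose times lie in $[0,\tau]$. Let $\psi$ be a compactly supported $C^1$ function with $\psi(\E_\theta\mathbf F)=c\cdot\theta$ on $\overline\Theta$. We call
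\[
\Lambda_T(y):=\psi\bigl(\bar{\mathbf F}_T(y)\bigr)\;,\qquad\bar{\mathbf F}_T(y):=\frac1T\int_0^{T-\tau}\mathbf F(S_ty)\,dt\;,
\]
a \emph{moment estimator}. Its \emph{influence function} $F_\theta:=\nabla\psi(\E_\theta\mathbf F)\cdot\mathbf F$ is admissible at $\theta$, by the chain rule.

\begin{proposition}\label{prop:const}
A moment estimator is convergent and has the error constants $(\sigma_\theta(F_\theta),\gamma_\theta(F_\theta))$. The limits in Definition~\ref{def:const} are uniform in $\theta\in\overline\Theta$.
\end{proposition}

\begin{proof}
Convergence follows from the ergodic theorem, because $\mathbf F$ is bounded and continuous. For bounded summands with a uniform exponential mixing rate, the law of large numbers and the central limit theorem \cite[Ch.~18]{IL} hold uniformly. The delta method then gives the normal limit. For a component $F$ of $\mathbf F$, Taylor's formula gives
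\[
\bar F_T(y)-\bar F_T(X)=\frac1T\int_0^T(DF\circ S_t)\cdot(y_t-X_t)\,dt+O\bigl(\abs{y-X}_T^2+T^{-1/2}\abs{y-X}_T\bigr)\;,
\]
where the last error comes from the two ends of $[0,T]$. Consequently, uniformly over $\abs{y-X}_T\le r/\sqrt T$,
\[
\sqrt T\abs{\Lambda_T(y)-\Lambda_T(X)}\le r\Bigl(\frac1T\int_0^T\abs{DF_\theta\circ S_t}^2\,dt\Bigr)^{1/2}+o_{\PP}(1)=r\gamma_\theta(F_\theta)+o_{\PP}(1)\;.\qedhere
\]
\end{proof}

The best admissible function depends on the unknown parameter. The next result shows that this causes no loss.

\begin{proposition}\label{prop:glue}
Let $\mathcal O\subset\overline\Theta\times[0,\infty)^2$ be relatively open. Suppose that each section $\mathcal O_\theta$ is convex, is preserved by lowering either coordinate, and meets $\cA_\theta$. Then there is a moment estimator whose error constants lie in $\mathcal O_\theta$ for every $\theta\in\overline\Theta$.
\end{proposition}

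\begin{proof}
The laws $\PP_\theta$ are distinct, since they determine $f$ and $G$. By Remark~\ref{rem:onto} and compactness, there is a finite vector $\mathbf F$ in $\cC_b$ such that $\theta\mapsto\E_\theta\mathbf F$ is an injective immersion on $\overline\Theta$. Gluing local left inverses with a partition of unity gives a $C^1$ map $\vartheta$ with $\vartheta(\E_\theta\mathbf F)=\theta$ on $\overline\Theta$. Put $\hat\theta=\vartheta(\bar{\mathbf F}_T)$.

Given $\theta_0$, choose $F\in\cC_b$ that is admissible at $\theta_0$ and satisfies $(\sigma_{\theta_0}(F),\gamma_{\theta_0}(F))\in\mathcal O_{\theta_0}$. The statistic $c\cdot\hat\theta+\bar F_T-\E_{\hat\theta}F$ takes the value $c\cdot\theta$ when the time averages are replaced by their $\PP_\theta$-expectations. Its influence function is
\[
F+\bigl(c-m_\theta(F)\bigr)\cdot\nabla\vartheta(\E_\theta\mathbf F)\,\mathbf F\;.
\]
This equals $F$ at $\theta_0$. By Lemma~\ref{lem:rep}, its constants lie in $\mathcal O_\theta$ for $\theta$ near $\theta_0$. Cover $\overline\Theta$ by finitely many such neighbourhoods, take a subordinate smooth partition of unity $(\rho_i)$, and add the corresponding statistics with the weights $\rho_i(\hat\theta)$. Since $\sum_i\nabla\rho_i=0$, the resulting influence function is the convex combination of the local ones with the weights $\rho_i(\theta)$. The claim follows because $\sigma_\theta$ and $\gamma_\theta$ are seminorms.
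\end{proof}

\section{Error Analysis for Arbitrary Estimation Procedures}\label{sec:error}

\subsection{The optimal error bound}

The lower bound rests on a differential inequality for statistics that are Lipschitz on $L^2([0,T])$. Let $\mathcal D_T$ be the set of all
\[
\zeta=\psi(X_0,X_{1/k},\dots,X_{T-1/k})\in\cC\;,\qquad k\in\N\;,\qquad k\sum_i\abs{\partial_i\psi}^2\le1\;.
\]
Let $I:=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function. Its use in differential inequalities is familiar from \cite{BL}.

\begin{lemma}\label{lem:key}
Fix $h\in\R^n$, $z,r>0$, and a smooth nondecreasing $\chi\colon\R\to[0,1]$ whose derivative has compact support. The functions
\[
\eta_T(\theta):=\sup_{\zeta\in\mathcal D_T}\Bigl(T^{-1/2}h\cdot m_\theta\bigl(\chi(\zeta)\bigr)-zI\bigl(\E_\theta\chi(\zeta)\bigr)-r\E_\theta\chi'(\zeta)\Bigr)_+
\]
are Borel and bounded uniformly in $T$ and $\theta$. Moreover, $\eta_T(\theta)\to0$ as $T\to\infty$ whenever
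\begin{equation}\label{eq:feas}
h\cdot m_\theta(F)\le z\sigma_\theta(F)+r\gamma_\theta(F)\quad\text{for all }F\in\cC\;.
\end{equation}
\end{lemma}

\begin{proof}
As a supremum of continuous functions, $\eta_T$ is Borel. For $F=\chi(\zeta)$, mixing gives $\sigma(F)\le C\sqrt T$, and the Cauchy--Schwarz inequality gives $\gamma(F)\le\sup\chi'\sum_i\norm{\partial_i\psi}\le C\sqrt T$. Boundedness thus follows from \eqref{eq:mbound}.

Assume \eqref{eq:feas}. By \eqref{eq:sg}, $h\cdot m(F)$ is a linear function of the pair $(g^Tp,DF)$ and is bounded by $z\norm{g^Tp}+r\norm{DF}$. The Hahn--Banach theorem provides random vectors $u$ and $V$, with $u$ being $\cF_0$-measurable, $\norm u\le z$, and $\norm V\le r$, such that
\begin{equation}\label{eq:dual}
h\cdot m(F)=\E(g^Tp\cdot u)+\E(DF\cdot V)\quad\text{for all }F\in\cC\;.
\end{equation}
The point is that $u$ and $V$ do not depend on the length of the time window of $F$. We may therefore take $F=\chi(\zeta)$, $\zeta\in\mathcal D_T$. Put $u_t=u\circ S_t$ and $V_t=V\circ S_t$. All $o(1)$ terms below are uniform in $\zeta$.

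By stationarity and \eqref{eq:mart}, the first term in \eqref{eq:dual} equals
\[
\int_{-\infty}^T\E\bigl(g(X_t)^T\pi_t\cdot u_t\bigr)\,dt=\E\Bigl(F\int_0^Tu_t\cdot dW_t\Bigr)+\int_{-\infty}^0\E\bigl(g(X_t)^T\pi_t\cdot u_t\bigr)\,dt\;.
\]
The last integral is bounded by $z\sum_{j\ge0}\norm{\E(F\mid\cF_{-j})-\E F}\le C$. Here we used \eqref{eq:erg} and the fact that $\E(F\mid\cF_0)$ is a function of $X_0$ with values in $[0,1]$. By the ergodic theorem and the martingale central limit theorem, $T^{-1/2}\int_0^Tu_t\cdot dW_t$ converges in law to $\norm uZ$ with $Z$ standard normal. Its second moment is constant, so that on an extended probability space the two variables can be coupled at $L^1$-distance $o(1)$. The Neyman--Pearson lemma gives $\E(FZ)\le I(\E F)$ whenever $0\le F\le1$. Hence
\[
T^{-1/2}\E(g^Tp\cdot u)\le zI(\E F)+o(1)\;.
\]

With $t_i$ running through the grid of $\zeta$, the second term in \eqref{eq:dual} satisfies
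\[
T^{-1/2}\E(DF\cdot V)=T^{-1/2}\E\Bigl(\chi'(\zeta)\sum_i\partial_i\psi\cdot V_{t_i}\Bigr)\le\E\bigl(\chi'(\zeta)\sqrt\Upsilon\bigr)\;,\qquad\Upsilon:=\frac1{kT}\sum_i\abs{V_{t_i}}^2\;.
\]
The variable $\Upsilon$ is an average of $k$ shifts of $T^{-1}\sum_{j=0}^{T-1}\abs{V_j}^2$. Since $S_1$ is mixing, $\Upsilon\to\norm V^2$ in $L^1$, uniformly in $k$. The second term is therefore at most $r\E\chi'(\zeta)+o(1)$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] Let $\Lambda$ be any estimation procedure. For Lebesgue almost every $\theta\in\Theta$ the following holds. If $l_1$ is an upper $(z_1,r_1)$-bound and $l_2$ is a lower $(z_2,r_2)$-bound, with $z_1+z_2>0$ and $r_1+r_2>0$, then
\[
l_1+l_2\ge\ell_\theta(z_1+z_2,r_1+r_2)\;.
\]
In particular, $e_\theta(\Lambda;z,r)\ge\ell_\theta(z,r)$ for all $z,r>0$.
\item[(ii)] For any $z,r>0$ there is a convergent procedure with $e_\theta(\Lambda;z,r)\le\ell_\theta(z,r)$ for every $\theta\in\Theta$.
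\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{Step 1: reduction to countably many cases.} Suppose that the inequality fails at $\theta$, and put $z=z_1+z_2$, $r=r_1+r_2$. Error bounds stay valid if $l_i$ is increased and $z_i$, $r_i$ are decreased. Since $\ell_\theta$ is continuous, we may assume that all these numbers are rational. By Remark~\ref{rem:onto} and \eqref{eq:mbound}, the right-hand side of \eqref{eq:ell} is a norm as a function of $c$. Hence there is a rational $h$ of dual norm less than one with $c\cdot h>l_1+l_2$. This $h$ satisfies \eqref{eq:feas} with some rational $z'\in(0,z)$ and $r'\in(0,r)$ in place of $z$ and $r$. We fix all these rational data and show that the corresponding parameters form a null set.

Distances in this proof refer to the unnormalised norm of $L^2([0,T])$. Let $\Lambda_T^+(x)$ be the supremum of $\Lambda_T$ over $x$ and all continuous paths at distance less than $r_1$ from $x$. Let $\Lambda_T^-(x)$ be the corresponding infimum with the radius $r_2$. For $r_1>0$, the set $\{\Lambda_T^+>t\}$ is the open $r_1$-neighbourhood of $\{\Lambda_T>t\}$. Its points can be moved into $\{\Lambda_T>t\}$ by a Borel map which displaces them by less than $r_1$: take the first suitable element of a countable dense subset. The same applies to $\Lambda_T^-$. The parameters in question thus lie in the Borel set $E$ of those $\theta\in\Theta$ that satisfy \eqref{eq:feas} with $z',r'$, and
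\begin{equation}\label{eq:E}
\begin{aligned}
\limsup_{T\to\infty}\PP_\theta\bigl(\Lambda_T^+>c\cdot\theta+l_1/\sqrt T\bigr)&\le\Phi(-z_1)\;,\\
\limsup_{T\to\infty}\PP_\theta\bigl(\Lambda_T^-<c\cdot\theta-l_2/\sqrt T\bigr)&\le\Phi(-z_2)\;.
\end{aligned}
\end{equation}

\emph{Step 2: choice of two parameters.} Suppose that $E$ has positive measure. By Egorov's theorem, \eqref{eq:E} holds uniformly on a compact set $E'\subset E$ of positive measure. Choose $\chi$ as in Lemma~\ref{lem:key}, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[r-r',\infty)$, and define $\eta_T$ with $h,z',r'$. Then $\eta_T\to0$ boundedly on $E'$. Because translations are continuous in $L^1$,
\[
\int_{E'}\int_0^1\eta_T\bigl(\theta+sh/\sqrt T\bigr)\,ds\,d\theta\to0\;,
\]
and the measure of $\{\theta\in E'\colon\theta+h/\sqrt T\notin E'\}$ tends to zero. We can therefore choose segments $\theta_s=\theta_0+sh/\sqrt T$, depending on $T$, with $\theta_0,\theta_1\in E'$ and $\int_0^1\eta_T(\theta_s)\,ds\to0$.

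\emph{Step 3: from the estimator to a Lipschitz statistic.} Let $t=c\cdot\theta_0+l_1/\sqrt T$, $\cB_0=\{\Lambda_T^+\le t\}$, and $\cB_1=\{\Lambda_T^->t\}$. Since $c\cdot h>l_1+l_2$, \eqref{eq:E} gives
\[
\PP_{\theta_0}(\cB_0)\ge\Phi(z_1)-o(1)\;,\qquad\PP_{\theta_1}(\cB_1)\ge\Phi(z_2)-o(1)\;.
\]
The distance between $\cB_0$ and $\cB_1$ is at least $r$. Otherwise, for some $x\in\cB_0$ and $x'\in\cB_1$, the path $y=(r_2x+r_1x')/r$ would satisfy both $\Lambda_T(y)\le t$ and $\Lambda_T(y)>t$. The distance to $\cB_0$ is thus a $1$-Lipschitz function on $L^2([0,T])$ which vanishes on $\cB_0$ and is at least $r$ on $\cB_1$. Evaluate it at the piecewise constant interpolant with mesh $1/k$ and mollify in the grid values. This gives elements of $\mathcal D_T$ that converge to it on every continuous path as $k\to\infty$. Hence there is a $\zeta\in\mathcal D_T$ such that $q(s):=\E_{\theta_s}\chi(\zeta-sr')$ satisfies
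\[
q(0)\le\Phi(-z_1)+o(1)\;,\qquad q(1)\ge\Phi(z_2)-o(1)\;.
\]

\emph{Step 4: contradiction.} As $\zeta-sr'\in\mathcal D_T$, the definition of $\eta_T$ yields
\[
q'(s)\le z'I\bigl(q(s)\bigr)+\eta_T(\theta_s)\;.
\]
Choose $-z_1<a<b<z_2$ with $b-a>z'$. For large $T$, the function $\Phi^{-1}\circ q$ crosses the interval $[a,b]$. While it lies in this interval, its derivative is at most $z'+C\eta_T(\theta_s)$. Therefore $b-a\le z'+o(1)$, which is impossible. So $E$ is a null set. The last assertion of (i) is the symmetric case, by homogeneity of $\ell_\theta$.

(ii) A function that is admissible at $\theta_0$ can be corrected continuously so as to be admissible at nearby parameters. Hence $\theta\mapsto\ell_\theta(z,r)$ is upper semicontinuous on $\overline\Theta$. It is therefore the decreasing limit of continuous functions $l_j(\theta)>\ell_\theta(z,r)$. Proposition~\ref{prop:glue} provides moment estimators $\Lambda^{(j)}$ whose constants satisfy $zs+r\Gamma<l_j(\theta)$ on $\overline\Theta$. By Proposition~\ref{prop:const}, there are $T_1<T_2<\dots$ such that, for $T\ge T_j$ and all $\theta$, both probabilities in Definition~\ref{def:bounds} with $\Lambda^{(j)}$ and $l_j(\theta)$ are at most $\Phi(-z)+1/j$.

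For $T_j\le T<T_{j+1}$, let $\Lambda_T$ be the projection of $\Lambda_T^{(j)}$ onto the interval with centre $\Lambda_T^{(1)}$ and radius $T^{-1/4}$. This interval contains $c\cdot\theta$ with probability tending to one, uniformly in $Y$. On that event the projection increases neither one-sided error, so that $e_\theta(\Lambda;z,r)\le\ell_\theta(z,r)$. Finally, $\Lambda$ inherits convergence from $\Lambda^{(1)}$.
\end{proof}

\begin{remark}
The null set cannot be removed, because a Hodges modification of a moment estimator has $e_\theta=0$ on a hyperplane. In this respect Theorem~\ref{thm:minimax} parallels the theorem of Le Cam and Bahadur on superefficiency \cite{Bahadur}.
\end{remark}

\begin{corollary}\label{cor:region}
For every procedure and almost every $\theta$, any error constants at $\theta$ belong to $\cA_\theta$. Conversely, let $\theta\mapsto(s,\Gamma)\in\cA_\theta$ be continuous on $\overline\Theta$ and let $\eta>0$. Then some moment estimator has error constants below $(s+\eta,\Gamma+\eta)$ at every $\theta$.
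\end{corollary}

\begin{proof}
Error constants satisfy $zs+r\Gamma\ge\ell_\theta(z,r)$ for all $z,r>0$, by Theorem~\ref{thm:minimax}. These inequalities characterise $\cA_\theta$, since it is a closed convex subset of $[0,\infty)^2$ that is preserved by raising either coordinate. The converse follows from Proposition~\ref{prop:glue}.
\end{proof}

\subsection{The price of stability}

We now determine the shape of $\cA_\theta$ near the efficient variance. Fix $\theta$, recall $w$ from \eqref{eq:w}, and put $s(\Gamma):=\inf\{s\colon(s,\Gamma)\in\cA_\theta\}$. Let $\cM$ be the set of matrix fields $M\in L^2(\mu)$ such that
\begin{equation}\label{eq:M}
M+\nabla w\text{ is symmetric}\;,\qquad\int\Bigl(\partial_hf\cdot w+\tfrac12\partial_hG:(M+\nabla w)\Bigr)\,d\mu=c\cdot h\quad\text{for all }h\in\R^n\;.
\end{equation}
This is a closed affine space, and it is nonempty by \eqref{eq:w}. Define
\begin{equation}\label{eq:kappa}
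\kappa:=\min_{M\in\cM}\frac12\int M:(\fa\fb)^{1/2}M\,d\mu\;.
\end{equation}
In an eigenbasis of $G(x)$, with eigenvalues $a_i$, the integrand is $\sum_{i,j}\sqrt{a_ia_j(a_i+a_j)}\,M_{ij}^2$. The antisymmetric part of $M$ is prescribed by the curl of $w$, and the symmetric part is subject to at most $n$ linear constraints. Computing $\kappa$ therefore requires only integrals with respect to $\mu$ and a linear system of size at most $n$.

\begin{theorem}\label{thm:price}
For every $\theta\in\overline\Theta$ one has $s(\Gamma)\ge\sigma_0$ and
\[
\lim_{\Gamma\to\infty}\Gamma^2\bigl(s(\Gamma)^2-\sigma_0^2\bigr)=\kappa^2\;.
\]
\end{theorem}

\begin{proof}
For an admissible $F$ put $\xi:=p-w(X_0)$, $M:=Q-\nabla w(X_0)$, and $\delta:=\norm{g^T\xi}$. Taking $h=h_*$ in \eqref{eq:m} gives $\E(p\cdot Gw)=\sigma_0^2$. Hence
\begin{equation}\label{eq:pyth}
\sigma(F)^2=\sigma_0^2+\delta^2\;.
\end{equation}
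Let $\omega:=(\fa\fb^{-1})^{1/2}$. If $K(x,s)=e^{-s\omega}K_0(x)$, then
\begin{equation}\label{eq:exp}
\langle K,\fa K\rangle=\langle K',\fb K'\rangle=\frac12\int K_0:(\fa\fb)^{1/2}K_0\,d\mu\;.
\end{equation}

\emph{Step 1: upper bound.} Apart from symmetry, \eqref{eq:M} imposes finitely many continuous linear constraints, so that $\cM\cap C_P^\infty$ is dense in $\cM$. Take $K_0$ in this set close to the minimiser in \eqref{eq:kappa}. Approximate $e^{-s\omega}K_0$ in $L^2(\mu;H^1(0,\infty))$ by a kernel $K$ with $K(\cdot,0)=K_0$ that is piecewise linear on a uniform grid, has bounded support in $s$, and has nodal values in $C_P^\infty$. By \eqref{eq:exp}, the product $\langle K,\fa K\rangle\langle K',\fb K'\rangle$ is then as close to $\kappa^2$ as we wish. This product is invariant under a rescaling of $s$, so that the nodes may be taken to be the integers.

Apply Lemma~\ref{lem:short} with $u=w$. Then $m(F_\lambda)=c+O(\lambda)$. Adding $O(\lambda)$ multiples of $n$ fixed functions makes $F_\lambda$ admissible and does not affect the limits of $\delta^2/\lambda$ and $\lambda\gamma^2$. For $\eta>0$ and $\lambda=(\langle K',\fb K'\rangle+\eta)/\Gamma^2$, we have $\gamma(F_\lambda)\le\Gamma$ for large $\Gamma$, and
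\[
\Gamma^2\delta^2\to\langle K,\fa K\rangle\bigl(\langle K',\fb K'\rangle+\eta\bigr)\;.
\]
By \eqref{eq:pyth}, the upper limit in the theorem is at most $\kappa^2$.

\emph{Step 2: compactness.} For the lower bound, consider a sequence of admissible functions with $\gamma(F)\le\Gamma\to\infty$ and $\delta\Gamma\to L<\infty$. We have to show that $L\ge\kappa$. By \eqref{eq:dp}, the stationary processes $\xi_t=\xi\circ S_t$ and $M_t=M\circ S_t$ satisfy
\begin{equation}\label{eq:dxi}
d\xi_t=M_tg\,dW-\bigl(D_t^-+(\nabla f)^T\xi_t+\tfrac12\nabla G:M_t+b(X_t)\bigr)\,dt\;,
\end{equation}
with the fixed function $b=\cL w+(\nabla f)^Tw+\frac12\nabla G:\nabla w$. As in the proof of \eqref{eq:mbound}, the fact that $\E\abs{\xi_t}^2$ is constant gives
\begin{equation}\label{eq:Mbound}
\norm M^2\le C\delta\bigl(\gamma(F)+\delta+1\bigr)\;.
\end{equation}
Thus $\norm M$ is bounded. Along a subsequence, $\E(M\mid X_0=\cdot\,)$ converges weakly in $L^2(\mu)$ to some $\bar M$. Since $Q$ is symmetric and $\delta\to0$, \eqref{eq:m} shows that $\bar M\in\cM$. Consequently,
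\[
\bar\kappa:=\frac12\int\bar M:(\fa\fb)^{1/2}\bar M\,d\mu\ge\kappa\;.
\]
We may assume that $\bar\kappa>0$, and we put $\lambda:=\bar\kappa/\Gamma^2$. Then $\lambda^{-1/2}\delta\to L/\sqrt{\bar\kappa}$ and $\lambda^{1/2}\gamma(F)\le\sqrt{\bar\kappa}$.

\emph{Step 3: the part of $DF$ that depends on the past.} For a smooth matrix kernel $H$ with compact support in $\R^d\times[0,\infty)$, define
\[
Z_t^H:=\lambda^{-1/2}\int_{-\infty}^tH\bigl(X_s,(t-s)/\lambda\bigr)\,g(X_s)\,dW_s\;.
\]
This process is stationary and bounded in every $L^q$, uniformly in $\lambda$. It satisfies
\[
dZ_t^H=\lambda^{-1/2}H(X_t,0)g\,dW+\lambda^{-1}Z_t^{H'}\,dt\;.
\]
The drift of $\xi_t\cdot Z_t^H$ has mean zero. The last three terms in \eqref{eq:dxi} contribute $O(1)$ to that mean. Multiplying by $\sqrt\lambda$, we find
\begin{equation}\label{eq:I}
\E\bigl(M:H(X_0,0)G\bigr)=-\lambda^{-1/2}\E\bigl(\xi\cdot Z_0^{H'}\bigr)+\lambda^{1/2}\E\bigl(D^-\cdot Z_0^H\bigr)+O(\sqrt\lambda)\;.
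\end{equation}

\emph{Step 4: the part of $DF$ that depends on the future.} Let $e_l$ be a coordinate vector. For $t\le0$ take
\[
v_t=\lambda^{-1}H'(X_t,-t/\lambda)^TG(X_t)e_l\;,
\]
and let $V$ be as in Lemma~\ref{lem:rep}. Apply \eqref{eq:ibp} to $e_l\cdot\pi_t\circ S_{-t}$ and integrate over $t$. Then subtract the same identity for $e_l\cdot w(X_0)$. This gives
\[
\E\Bigl(e_l\cdot\Bigl(MV_0+\int_0^\infty R(s)V_{-s}\,ds\Bigr)\Bigr)=\E\Bigl((e_l\cdot\xi)\int_{-\infty}^0g^{-1}(v-\nabla f\,V)\cdot dW\Bigr)\;.
\]
On $(-\infty,0]$, the processes $v$ and $V$ vanish outside an interval of length $O(\lambda)$, and $V$ is bounded in every $L^q$ by Gronwall's lemma. Its martingale part is therefore $O(\sqrt\lambda)$. Replacing $X_t$ by $X_0$ in $v$ also costs $O(\sqrt\lambda)$ in $V$. Hence, in $L^2$ and uniformly in $s\ge0$,
\begin{gather*}
V_{-s}=-H(X_0,s/\lambda)^TG(X_0)e_l+O(\sqrt\lambda)\;,\\
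\int_{-\infty}^0g^{-1}(v-\nabla f\,V)\cdot dW=\lambda^{-1/2}e_l\cdot Z_0^{GH'G^{-1}}+O(\sqrt\lambda)\;.
\end{gather*}
The error in $V_{-s}$ vanishes unless $s=O(\lambda)$. By \eqref{eq:sg}, it contributes $O(\lambda\gamma(F))=O(\sqrt\lambda)$ to the term with $R$. Summing over $l$, we obtain
\begin{equation}\label{eq:II}
\E\bigl(M:GH(X_0,0)\bigr)=-\lambda^{-1/2}\E\bigl(\xi\cdot Z_0^{GH'G^{-1}}\bigr)-\E\int_0^\infty R(s):GH(X_0,s/\lambda)\,ds+O(\sqrt\lambda)\;.
\end{equation}

\emph{Step 5: optimisation.} Put $N:=\fb H$, so that $H'+GH'G^{-1}=N'G^{-1}$. Freezing the coefficients and using It\^o's isometry, we have
\begin{gather*}
\norm{g^{-1}Z_0^{N'G^{-1}}}^2\to\langle N',\fa^{-1}N'\rangle\;,\\
\norm{Z_0^H}^2+\frac1\lambda\int_0^\infty\norm{g^TH(X_0,s/\lambda)}^2\,ds\to\langle H,\fb H\rangle=\langle N,\fb^{-1}N\rangle\;.
\end{gather*}
Add \eqref{eq:I} and \eqref{eq:II} and apply the Cauchy--Schwarz inequality. The terms with $D^-$ and $R$ are estimated together by means of \eqref{eq:sg}. In the limit,
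\[
\int\bar M:N(\cdot,0)\,d\mu\le\frac L{\sqrt{\bar\kappa}}\langle N',\fa^{-1}N'\rangle^{1/2}+\sqrt{\bar\kappa}\,\langle N,\fb^{-1}N\rangle^{1/2}\;.
\]
By density this holds for all $N\in L^2(\mu;H^1(0,\infty))$. For $N=e^{-s\omega}(\fa\fb)^{1/2}\bar M$, the left-hand side is $2\bar\kappa$ and both inner products equal $\bar\kappa$. Thus $2\bar\kappa\le L+\bar\kappa$, and $L\ge\bar\kappa\ge\kappa$.
\end{proof}

\begin{remark}
Step~1 also shows how a nearly optimal procedure treats the data when $\kappa>0$. It combines products of increments with weights that decay exponentially in their distance. For the pair $(i,j)$ of eigendirections of $G(x)$, the decay time is $\kappa\Gamma^{-2}(a_i^{-1}+a_j^{-1})^{1/2}$. The appropriate smoothing time therefore depends on the state and on the direction.
\end{remark}

We can now decide when efficiency and stability are compatible.

\begin{corollary}\label{cor:barrier}
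For fixed $\theta$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa=0$;
\item[(b)] $w=\nabla U$ for a function $U$ with $\int(\partial_h\cL)U\,d\mu=c\cdot h$ for all $h\in\R^n$;
\item[(c)] some admissible function of the form $F=\varphi(X_0)$ has $\sigma(F)=\sigma_0$.
\end{enumerate}
If they hold on $\overline\Theta$, then there is a convergent procedure with the error constants $(\sigma_0,\gamma_0)$ at every $\theta$, where $\gamma_0^2:=\int\abs{\nabla\cL U}^2\,d\mu$.

Conversely, let $\Lambda$ be any procedure. For almost every $\theta$ at which $\kappa>0$ and $\Lambda$ is efficient,
\begin{equation}\label{eq:blow}
\limsup_{T\to\infty}\ \sup_{Y\in\mathcal Y_\theta(T,r/\sqrt T)}\PP\Bigl(\sqrt T\abs{\Lambda_T(Y)-c\cdot\theta}>l\Bigr)=1\quad\text{for all }r,l>0\;.
\end{equation}
\end{corollary}

\begin{proof}
Both (a) and (b) say that $0\in\cM$. Under (b), the function $F_0:=-\cL U(X_0)$ has $p=\nabla U$ and $Q=\nabla\nabla U$. By Lemma~\ref{lem:rep} it is admissible, with $\sigma(F_0)=\sigma_0$ and $\gamma(F_0)=\gamma_0$. This gives (c). Under (c), $s(\Gamma)=\sigma_0$ for large $\Gamma$, so that (a) follows from Theorem~\ref{thm:price}.

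If the conditions hold on $\overline\Theta$, then $(\sigma_0,\gamma_0)\in\cA_\theta$ is continuous in $\theta$. Corollary~\ref{cor:region} and \eqref{eq:pyth} give moment estimators with $\sigma_0\le s<\sigma_0+1/j$ and $\Gamma<\gamma_0+1/j$. Combine them as in the proof of Theorem~\ref{thm:minimax}(ii), letting $j$ grow so slowly that the limits in Definition~\ref{def:const} are accurate to $1/j$ for $r\le j$. The resulting procedure has the constants $(\sigma_0,\gamma_0)$.

Now let $\kappa>0$. Then $\cA_\theta$ contains no point $(\sigma_0,\Gamma)$. As $\cA_\theta$ is closed, it follows that $\ell_\theta(z,r)-z\sigma_0\to\infty$ as $z\to\infty$. If $\Lambda$ is efficient, then $z_1\sigma_0+1$ is an upper $(z_1,0)$-bound for every $z_1>0$. If \eqref{eq:blow} fails for some $r$ and $l$, then $l$ is a lower $(z_2,r)$-bound for some $z_2\in\R$. Outside the null set of Theorem~\ref{thm:minimax}, this would give $\ell_\theta(z_1+z_2,r)\le z_1\sigma_0+1+l$ for all large $z_1$, a contradiction.
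\end{proof}

Moment conditions of the form $\E\cL U=0$ are those of Hansen and Scheinkman \cite{HS}. Corollary~\ref{cor:barrier} shows that if these are not efficient, then no stable procedure is. Our last general result gives the minimax error for small $r=\varepsilon\sqrt T$.

\begin{corollary}\label{cor:rates}
For fixed $\theta$ and $z>0$, as $r\to0$,
\[
\ell_\theta(z,r)-z\sigma_0\sim
\begin{cases}
\gamma_0\,r&\text{if }\kappa=0\;,\\[2pt]
\frac32(z\kappa^2/\sigma_0)^{1/3}\,r^{2/3}&\text{if }\kappa>0\text{ and }\sigma_0>0\;,\\[2pt]
2(z\kappa)^{1/2}\,r^{1/2}&\text{if }\sigma_0=0\;.
\end{cases}
\]
\end{corollary}

\begin{proof}
If $\sigma_0=0$, then $w=0$, and $\kappa>0$ because $c\ne0$. We have $\ell_\theta(z,r)=\min_\Gamma(zs(\Gamma)+r\Gamma)$. If $\kappa>0$, then $s(\Gamma)>\sigma_0$ for all $\Gamma$, so that the minimisers tend to infinity as $r\to0$. By Theorem~\ref{thm:price}, $s(\Gamma)-\sigma_0$ is asymptotic to $\kappa^2/(2\sigma_0\Gamma^2)$ if $\sigma_0>0$, and to $\kappa/\Gamma$ if $\sigma_0=0$. Minimising gives the last two cases.

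If $\kappa=0$, then $F_0$ gives $\ell_\theta(z,r)\le z\sigma_0+r\gamma_0$. Let $F$ attain \eqref{eq:ell} up to $o(r)$. Then $\gamma(F)$ is bounded and $\delta\to0$, so that $\norm M\to0$ by \eqref{eq:Mbound}. The pair $(\xi,M)$ is the pair $(p,Q)$ of $F-F_0$. Apply \eqref{eq:dp} to this function and use that $\xi_t\cdot\nabla\cL U(X_t)$ is stationary. Since $DF_0=-\nabla\cL U(X_0)$, we get $\E((DF-DF_0)\cdot DF_0)=O(\delta+\norm M)\to0$. Hence $\liminf\gamma(F)\ge\gamma_0$.
\end{proof}

\section{Application: Coarse-Grained Models for Multiscale Data}\label{sec:appl}

\subsection{The overdamped Langevin equation}

Consider the effective equation for motion in a two-scale potential \cite{PS,K},
\begin{equation}\label{eq:lang}
dX=-AV'(X)\,dt+\sqrt{2\Sigma}\,dW\;,
\end{equation}
with $A,\Sigma>0$ and a potential $V$ for which Assumption~\ref{ass} holds. The double well $x^4/4-x^2/2$ is an example. Here $(\fa\fb)^{1/2}=4\Sigma^{3/2}$. For the estimation of $A$ we have $w=-V'/\int(V')^2d\mu$ and $\sigma_0^2=2\Sigma/\int(V')^2d\mu$, whether or not $\Sigma$ is known.

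If $\Sigma$ is known, then $\kappa=0$, and $A$ can be estimated both efficiently and stably. In coarse-graining, however, $\Sigma$ is unknown as well. Then \eqref{eq:M} reduces to $\int M\,d\mu=-\int w'\,d\mu=A/\Sigma$, by an integration by parts. For the estimation of $\Sigma$ it reduces to $\int M\,d\mu=1$. The minimisers are constant, and
\[
\kappa=2A^2/\sqrt\Sigma\quad\text{for }A\;,\qquad\kappa=2\Sigma^{3/2}\quad\text{for }\Sigma\;,
\]
for every potential. Not knowing $\Sigma$ thus costs nothing for exact data, but it rules out efficient stable estimation of the drift. By Corollary~\ref{cor:rates}, the minimax error for $\Sigma$ behaves like $(8z)^{1/2}\Sigma^{3/4}\varepsilon^{1/2}T^{-1/4}$, when first $T\to\infty$ with $\varepsilon\sqrt T$ fixed and then $\varepsilon\sqrt T\to0$.

\subsection{A rotating drift}

For $d\ge2$ the obstruction can occur even when the noise is known. Let $J$ be the rotation of $\R^2$ by a right angle, and consider
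\[
dX=(-X+\theta JX)\,dt+\sqrt{2\Sigma}\,dW
\]
with known $\Sigma$. Then $w(x)=Jx/(2\Sigma)$ and $\sigma_0=1$. The minimiser in \eqref{eq:kappa} is $M=-J/(2\Sigma)$, so that $\kappa=\Sigma^{-1/2}$. The MLE involves the L\'evy area, which is the source of the instability found in \cite{DFM}. By Corollary~\ref{cor:barrier}, no other efficient procedure is stable either.

\subsection{The Ornstein--Uhlenbeck process and filtered data}

Let $V(x)=x^2/2$ in \eqref{eq:lang}, let both parameters be unknown, and consider the estimation of $A$. This is the effective model for the system with fast noise from \cite[Sect.~5.1]{K},
\[
dX^\varepsilon=\bigl(-AX^\varepsilon+\varepsilon^{-1}\sqrt\Sigma\,Y^\varepsilon\bigr)\,dt\;,\qquad dY^\varepsilon=-\varepsilon^{-2}Y^\varepsilon\,dt+\varepsilon^{-1}\sqrt2\,dW\;.
\]
In stationarity, $X_t^\varepsilon-X_t=-\varepsilon\sqrt\Sigma\int_{-\infty}^te^{-A(t-s)}\,dY_s^\varepsilon$. The spectral density of this Gaussian process is bounded by that of $\varepsilon\sqrt\Sigma\,Y^\varepsilon$. Hence $\abs{X^\varepsilon-X}_T\le(1+o_{\PP}(1))\varepsilon\sqrt\Sigma$, and Definition~\ref{def:const} controls the error for these data when $\varepsilon\sqrt T$ is bounded.

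Given a path $y$ and a rate $B>0$, put $Z_t=B\int_0^te^{-B(t-s)}y_s\,ds$. The estimator of Abdulle et al.\ \cite{AGPSZ} with filter width $1/B$ is $-\int_0^TZ\,dy/\int_0^TZy\,dt$. Integrating by parts and dropping the boundary term $Z_Ty_T$, which is not continuous in $L^2$, we obtain
\[
\Lambda_T^B(y):=B\,\frac{\int_0^Ty_t(y_t-Z_t)\,dt}{\int_0^Ty_tZ_t\,dt}\;.
\]
We set $\Lambda_T^B(y)=0$ if the denominator vanishes.

\begin{proposition}\label{prop:ou}
The procedure $\Lambda^B$ has the error constants given by
\[
s_B^2=\frac{2A(A+B)}B\;,\qquad\Gamma_B^2=\frac{2A^2(A+B)^2}{\Sigma B}\;.
\]
For $z,r>0$ one has $\ell_\theta(z,r)=zs_B+r\Gamma_B$, where $B>A$ is the solution of
\begin{equation}\label{eq:B}
(B-A)^2(A+B)=A\Sigma z^2/r^2\;.
\end{equation}
\end{proposition}

\begin{proof}
The spectral density of $X$ is $\varrho(\nu)=2\Sigma/(A^2+\nu^2)$. A quadratic function $F=\int X_0X_t\,\alpha(dt)$ has the symbol $q(\nu)=\int\cos(\nu t)\,\alpha(dt)$, and
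\[
\E F=\frac1{2\pi}\int_\R q\varrho\,d\nu\;,\qquad\sigma(F)^2=\frac1\pi\int_\R q^2\varrho^2\,d\nu\;,\qquad\gamma(F)^2=\frac2\pi\int_\R q^2\varrho\,d\nu\;.
\]
The estimator $\Lambda_T^B$ is a smooth function of two quadratic forms that are bounded with respect to $\abs\cdot_T$. The proof of Proposition~\ref{prop:const} therefore applies, with the limit theorems for the ergodic Gaussian process $(X,Z)$. In stationarity $\E(XZ)=\Sigma B/(A(A+B))$, and the influence function has the symbol
\[
q_B(\nu)=\frac{A(A+B)}\Sigma\,\frac{\nu^2-AB}{\nu^2+B^2}\;.
\]
It satisfies $m=c$. To evaluate $s_B$ and $\Gamma_B$, write $(\nu^2-AB)^2=(\nu^2+A^2)(\nu^2+B^2)-(A+B)^2\nu^2$ and differentiate $\int_\R\nu^2(\nu^2+A^2)^{-1}(\nu^2+B^2)^{-1}\,d\nu=\pi/(A+B)$ in $A$ and $B$.

Projecting $F\in\cC$ onto the second Wiener chaos does not change $m(F)$, because the score of a centred Gaussian vector lies in that chaos. It does not increase $\sigma$ or $\gamma$, because shifts preserve each chaos and $D$ lowers the order by one. Cosine polynomials are dense among the even functions in $L^2(\varrho\,d\nu)$. Hence \eqref{eq:ell} is the infimum over such symbols with $m=c$.

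Let $t=\Sigma/(B^2-A^2)$. Then $q_B(\varrho^2+2t\varrho)$ is a multiple of $(\nu^2-AB)/(\nu^2+A^2)^2$, which is a linear combination of $\partial_A\varrho$ and $\partial_\Sigma\varrho$. This is the Lagrange condition for the convex functional $z\sigma+r\gamma$ at $q_B$, provided that $t=rs_B/(z\Gamma_B)$. The latter equation is \eqref{eq:B}.
\end{proof}

By Corollary~\ref{cor:region}, the exponential filter with $B>A$ cannot be improved upon: for almost every such parameter, no procedure has a smaller value of one error constant without a larger value of the other. This covers other kernels, subsampling, and nonlinear methods. As $B\to\infty$, we have $\Gamma_B^2(s_B^2-2A)\to4A^4/\Sigma$, which agrees with the value of $\kappa$ found above. For small $r=\varepsilon\sqrt T$, \eqref{eq:B} gives the optimal width
\[
\frac1B\sim\Bigl(\frac{\varepsilon^2T}{A\Sigma z^2}\Bigr)^{1/3}\;.
\]

\section{Conclusion}\label{sec:concl}

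We have determined the optimal error constants for parametric inference from a perturbed trajectory of an ergodic diffusion process. Moments at finitely many time lags suffice to approach them. Stability is compatible with efficiency only when the invariant measure alone yields an efficient estimate. In all other cases there is a loss, whose leading order is given by the constant $\kappa$.

Several questions remain. Our lower bounds concern the worst perturbation of a given size. A particular multiscale system may cause a smaller bias, and knowledge of its structure can be exploited. The estimators are valid without knowledge of $\varepsilon$, but the best choice among them depends on $\varepsilon\sqrt T$, and we have not determined the exact cost of adapting to it. Finally, the proofs use uniform ellipticity. For hypoelliptic or partially observed models, such as the underdamped Langevin equation, the paths have a different regularity and the counterpart of Theorem~\ref{thm:price} is open.

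\begin{thebibliography}{99}

\bibitem{AGPSZ} A.~Abdulle, G.~Garegnani, G.~A. Pavliotis, A.~M. Stuart, and A.~Zanoni, \emph{Drift estimation of multiscale diffusions based on filtered data}, Found. Comput. Math. 23 (2023); arXiv:2009.13457.

\bibitem{APZ} A.~Abdulle, G.~A. Pavliotis, and A.~Zanoni, \emph{Eigenfunction martingale estimating functions and filtered data for drift estimation of discretely observed multiscale diffusions}, Stat. Comput. 32 (2022); arXiv:2104.10587.

\bibitem{AK} T.~B. Armstrong and M.~Koles\'ar, \emph{Sensitivity analysis using approximate moment condition models}, Quant. Econ. 12 (2021).

\bibitem{Bahadur} R.~R. Bahadur, \emph{On Fisher's bound for asymptotic variances}, Ann. Math. Statist. 35 (1964).

\bibitem{BL} D.~Bakry and M.~Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. 123 (1996).

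\bibitem{BS} B.~M. Bibby and M.~S{\o}rensen, \emph{Martingale estimation functions for discretely observed diffusion processes}, Bernoulli 1 (1995).

\bibitem{Bismut} J.-M. Bismut, \emph{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete 56 (1981).

\bibitem{BKP} J.~I. Borodavka, S.~Krumscheid, and G.~A. Pavliotis, \emph{A minimum distance estimator approach for misspecified ergodic processes}, arXiv:2506.12432.

\bibitem{CD} P.~Chao and E.~Dobriban, \emph{Minimax statistical estimation under Wasserstein contamination}, arXiv:2308.01853.

\bibitem{DFM} J.~Diehl, P.~Friz, and H.~Mai, \emph{Pathwise stability of likelihood estimators for diffusions via rough paths}, Ann. Appl. Probab. 26 (2016).

\bibitem{Donoho} D.~L. Donoho, \emph{Statistical estimation and optimal recovery}, Ann. Statist. 22 (1994).

\bibitem{GJS} N.~Garc\'ia Trillos, A.~Q. Jaffe, and B.~Sen, \emph{Wasserstein--Cram\'er--Rao theory of unbiased estimation}, arXiv:2511.07414.

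\bibitem{GZ} G.~Garegnani and A.~Zanoni, \emph{Robust estimation of effective diffusions from multiscale data}, arXiv:2109.03132.

\bibitem{HM} M.~Hairer and J.~C. Mattingly, \emph{Yet another look at Harris' ergodic theorem for Markov chains}, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011.

\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman, \emph{Back to the future: generating moment implications for continuous-time Markov processes}, Econometrica 63 (1995).

\bibitem{Huber} P.~J. Huber, \emph{Robust confidence limits}, Z. Wahrsch. Verw. Gebiete 10 (1968).

\bibitem{IL} I.~A. Ibragimov and Yu.~V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.

\bibitem{JYGS} A.~Q. Jaffe, C.~Yang, N.~Garc\'ia Trillos, and B.~Sen, \emph{Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry}, arXiv:2610.35858.

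\bibitem{K} S.~Krumscheid, \emph{Perturbation-based inference for diffusion processes: Obtaining effective models from multiscale data}, Math. Models Methods Appl. Sci. 28 (2018); arXiv:1409.4685.

\bibitem{Kunsch} H.~K\"unsch, \emph{Infinitesimal robustness for autoregressive processes}, Ann. Statist. 12 (1984).

\bibitem{Kut} Yu.~A. Kutoyants, \emph{Statistical Inference for Ergodic Diffusion Processes}, Springer, 2004.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LSTW} F.~Lindner, A.~Schmei{\ss}er, F.~Trolldenier, and R.~Wegener, \emph{Data-driven subsampling rates for diffusion parameter estimation of SDEs}, arXiv:2606.13615.

\bibitem{PS} G.~A. Pavliotis and A.~M. Stuart, \emph{Parameter estimation for multiscale diffusions}, J. Stat. Phys. 127 (2007).

\bibitem{Rieder} H.~Rieder, \emph{Robust Asymptotic Statistics}, Springer, 1994.

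\end{thebibliography}

\end{document}
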